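# Berthing of Underactuated Surface Vessels: The Critical Speed of a Twin-Screw Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vessel without sway actuation is to converge to rest flush with a long straight quay, in calm water, with finite total motion and finite thrust impulse. Its hull has a flat side abreast of the pivot point and must never penetrate the quay. A unicycle cannot do this. We prove that a vessel can, and for twin-screw vessels we find exactly what it takes. With diagonal damping, berthing from rest with surge speed at most $U$, and thrust at most that which sustains $U$, is possible if and only if
$$U>U_c=\frac{d_{22}\,\ell}{\bigl(\sqrt{m_{11}}+\sqrt{m_{22}}\bigr)^2}.$$
Here $m_{11}\le m_{22}$ are the surge and sway inertias, $d_{22}$ is the sway damping, and $\ell$ is the lengthwise distance from the pivot point to the nearer end of the flat side. The result assumes a bound on the slope of the surge resistance and a mild condition on the hull outline. The threshold does not depend on the initial pose, the available yaw moment or nonlinear cross-flow drag. Above it, a slow planned transit followed by static time-invariant feedback berths the vessel with exponential convergence. For a wider class of hulls, including those with non-diagonal inertia, berthing is possible with sufficiently large inputs. If their sway–yaw damping is not too asymmetric, it is impossible with small velocities and thrust, and every berthing maneuver ends in a sideways drift.

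## 1 Introduction

**Problem.** The stabilization of a vessel with no sway actuator is motivated by docking, but it is usually posed in open water. There, continuous time-invariant feedback is ruled out (Brockett, 1983; Wichlund et al., 1995), while time-varying feedback gives exponential and global results (Pettersen and Egeland, 1996; Mazenc et al., 2002; Ma, 2009). Pettersen and Krstić (2026) obtain global convergence by time-invariant feedback in polar coordinates. They steer a velocity-dependent *zero-sideslip point*, which obeys the unicycle equations.

A berth is a different kind of target. The hull touches the quay along a whole side, so the target is a corner of the set of collision-free poses. Controllability in open free space (Laumond et al., 1994) says nothing about such a corner. When the gap is $y$, the heading error is confined to $|\sin\psi|\le y/\ell$. A unicycle with speed $u$ therefore satisfies $\dot y\ge-|u|y/\ell$, and it needs a path of infinite length to close the gap.

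Pettersen and Krstić (2026) observe that their controller can make the hull arrive sideways, and they compare this with berthing. Their model contains no quay. Work that includes harbor geometry typically computes trajectories by numerical optimization (Martinsen et al., 2019; Lutz and Meurer, 2021; Mwange et al., 2025); see the survey by Lexau et al. (2023). To our knowledge, it has not been determined when an underactuated vessel can be berthed at all. This paper addresses that question.

**Contributions.** All results concern calm water, an infinite straight quay and the hull outline of Assumption 2.

- A necessary and sufficient condition, in closed form, for berthing a twin-screw vessel under speed and thrust limits (Theorem 1). It allows nonlinear drag and a range of sway–yaw damping couplings (Assumption 3). Necessity requires the bound (16) on the surge resistance.
- A static time-invariant feedback that works for these vessels at every supercritical limit and with any positive yaw-moment limit (Theorem 2). It berths the vessel from an open approach corridor. A planned transit reaches the corridor from every rest pose clear of the quay.
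- Berthing of the general hull (1), which includes the non-diagonal inertia left open by Pettersen and Krstić (2026) (Theorem 3). When $|X_0/Y_0|<\ell$, the theorem also shows that sideways arrival is necessary, and it gives an obstruction that time-varying, discontinuous and hybrid feedback cannot remove.

**Nomenclature.**

| Symbol | Meaning |
|---|---|
| $x,\ y,\ \psi$ | Position along the quay, gap and heading; all zero at the berth |
| $\nu=(u,v,r)$ | Surge speed, sway speed and yaw rate |
| $\tau_u,\ \tau_r$ | Surge and yaw inputs, per unit inertia |
| $T,\ R(u)$ | Thrust and surge resistance |
| $\ell,\ \ell_s$ | Lengths of the flat side ahead and astern of the pivot point |
| $a=(x_a,y_a),\ u_a$ | Zero-sideslip point and its forward speed |
| $\sigma,\ \phi,\ \zeta$ | $\sin\psi$, normalized heading $\sigma/y$, and gap ratio $y_a/y$ |

## 2 Vessel and quay model

The body frame is attached at the pivot point, where the inputs produce no sway acceleration. The model is
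$$\dot x=u\cos\psi-v\sin\psi,\qquad \dot y=u\sin\psi+v\cos\psi,\qquad \dot\psi=r,\tag{1a}$$
$$\dot v=(X_0+X_1u)\,r+\bigl(Y_0-\kappa(\nu)\bigr)v,\tag{1b}$$
$$\dot u=f_u(\nu)+\tau_u,\qquad \dot r=f_r(\nu)+\tau_r.\tag{1c}$$
Inputs are measurable and locally bounded, and $\psi\in\mathbb R$.

**Assumption 1.** $X_1<0$ and $Y_0<0$. The functions $f_u,f_r,\kappa$ are locally Lipschitz and vanish at $\nu=0$.

Pettersen and Krstić (2026) treat $\kappa=0$. The non-diagonal inertia that they exclude gives $\kappa=-Y_1u$. Cross-flow drag adds multiples of $|v|$ and $|r|$ to $\kappa$.

The hull is a compact set $\mathcal H$ in body coordinates $(\xi_1,\xi_2)$, measured forward and to starboard. The quay occupies all inertial points with ordinate below $-b$, where $b\ge0$ is the half-beam.

**Assumption 2.** $\mathcal H\subset\{\xi_2\ge-b\}$. There are $0<\ell\le\ell_s$ such that the points of $\mathcal H$ on the line $\xi_2=-b$ satisfy $-\ell_s\le\xi_1\le\ell$, and $\mathcal H$ contains the closed disks of radius $b$ centered at $(\ell,0)$ and $(-\ell_s,0)$.

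This describes a parallel midbody whose ends contain semicircles. The ordering $\ell\le\ell_s$ is a convention: changing the signs of $x,\psi,u,r$ exchanges bow and stern and replaces $X_0$ by $-X_0$. Define
$$\lambda_1=\frac{X_1}{Y_0},\quad \lambda_2=-\frac1{Y_0},\quad \mu=1-\frac{\lambda_1}{\lambda_2},\quad \ell_0=\frac{X_0}{Y_0},\quad \epsilon=\frac{|\ell_0|}{\ell}.\tag{2}$$

Let $H(\psi)=\max_{\xi\in\mathcal H}(-\xi_1\sin\psi-\xi_2\cos\psi)-b$. A pose is *collision-free* if $y\ge H(\psi)$ and *clear* if $y>H(\psi)$. A solution has either property if its pose has it at all times. With $\sigma=\sin\psi$,
$$H(\psi)\ge\max\{-\ell\sigma,\ \ell_s\sigma\},\qquad H(\psi)=\max\{-\ell\sigma,\ \ell_s\sigma\}+o(\psi)\quad(\psi\to0).\tag{3}$$
The inequality comes from the two disks. The expansion holds because $-\xi_2\cos\psi\le b$ for small $\psi$ and the maximizers accumulate on the line $\xi_2=-b$. In particular, every collision-free pose satisfies
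$$|\sigma|\le y/\ell.\tag{4}$$

**Definition 1 (Berthing maneuver).** A *berthing maneuver* is a collision-free solution of (1) on $[0,\infty)$ whose state tends to zero and for which
$$\int_0^\infty\bigl(|\nu|+|\tau_u|\bigr)\,dt<\infty.\tag{5}$$

Condition (5) excludes unbounded shunting. It holds whenever the velocities and the thrust decay exponentially.

The exact threshold is obtained for the following class.

**Assumption 3 (Twin-screw vessel).** With $T=m_{11}\tau_u$,
$$m_{11}\dot u=m_{22}vr-R(u)+T,\qquad m_{22}\dot v=-m_{11}ur-d_{23}r-\bigl(d_{22}+m_{22}\kappa(\nu)\bigr)v,\tag{6}$$
where $0<m_{11}\le m_{22}$, $d_{22}>0$ and $0\le d_{23}<d_{22}\ell$. The function $R$ is odd and $C^1$, with $R'>0$. Moreover $\kappa\ge0$ and $\kappa(u,0,0)=f_r(u,0,0)=0$.

In this case $\lambda_1=m_{11}/d_{22}$, $\lambda_2=m_{22}/d_{22}$, $\ell_0=d_{23}/d_{22}$, and $\mu,\epsilon\in[0,1)$.

**Remark 1 (Validity of Assumption 3).** Two parallel thrusters produce a surge force and a pure couple. For a port–starboard symmetric hull, a couple gives no sway acceleration exactly at the point where the inertia matrix is diagonal. Diagonal inertia in (6) therefore does not require fore–aft symmetry. The model of Mazenc et al. (2002) is the case $d_{23}=0$, $\kappa=0$, $R(u)=d_{11}u$.

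## 3 Zero-sideslip point and its gap-normalized variables

Let $\hat x=(\cos\psi,\sin\psi)$ and $\hat y=(-\sin\psi,\cos\psi)$. The zero-sideslip point of Pettersen and Krstić (2026) and its forward speed are
$$a=(x,y)+(\ell_0+\lambda_1u)\,\hat x+\lambda_2v\,\hat y,\qquad u_a=u+\lambda_1\dot u-\lambda_2vr.\tag{7}$$
We keep the name when $\kappa\neq0$, although $a$ then slips.

**Proposition 1 (Gap equations).** Under Assumption 1, every solution satisfies $\dot a=u_a\hat x-\lambda_2\kappa v\,\hat y$ and
$$\lambda_2v\cos\psi=y_a-y-(\ell_0+\lambda_1u)\sigma,\tag{8a}$$
$$\dot y_a=u_a\sigma-\lambda_2\kappa\,v\cos\psi,\tag{8b}$$
$$\lambda_2\dot y=y_a-y+(\lambda_2\mu u-\ell_0)\sigma.\tag{8c}$$

The proof is in Appendix A. No small-angle approximation is made.

For $y>0$, put $\zeta=y_a/y$, $\phi=\sigma/y$ and $w=v\cos\psi/y$. Then
$$\lambda_2w=\zeta-1-(\ell_0+\lambda_1u)\phi,\qquad \lambda_2\frac{\dot y}{y}=\zeta-1+(\lambda_2\mu u-\ell_0)\phi.\tag{9}$$
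Since $\dot\zeta=u_a\phi-\zeta\dot y/y-\lambda_2\kappa w$, we obtain
$$\lambda_2\dot\zeta=\zeta(1-\zeta)+\bigl[\lambda_2(u_a-\mu\zeta u)+\ell_0\zeta\bigr]\phi-\lambda_2^2\kappa w.\tag{10}$$

Equation (10) shows the mechanism. For $\phi=\kappa=0$ it has two equilibria. The stable one, $\zeta=1$, is a vessel that keeps its distance from the quay. The unstable one, $\zeta=0$, is a vessel whose sideways drift dies out exactly at the quay. To pass from the first to the second, the control must overcome $\zeta(1-\zeta)$. By (4), its authority is bounded independently of the gap.

Where $y>0$ and $|\psi|<\pi/2$, the yaw input assigns $\ddot\phi=\varpi$ through
$$\tau_r=-f_r+\frac{y\varpi+2\dot\phi\,\dot y+\phi\,\ddot y+r^2\sigma}{\cos\psi}.\tag{11}$$
Here $\dot\phi=(r\cos\psi-\phi\dot y)/y$ and $\ddot y=(\dot u-vr)\sigma+(\dot v+ur)\cos\psi$ are functions of the state and $\tau_u$.

**Proposition 2 (No arrival in finite time and no departure).** Let Assumptions 1 and 2 hold. If a collision-free solution has $y=\dot y=0$ at one instant, then $y\equiv0$.

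*Proof of Proposition 2.* At that instant, (4) and (8c) give $y_a=0$. By (4) and (8), $|\dot y|+|\dot y_a|\le c(t)(y+|y_a|)$ with $c$ locally bounded. Apply Gronwall's inequality in both time directions. ∎

A berthing maneuver from a clear pose thus has $y>0$ at all times, so Definition 1 must be asymptotic. A vessel at rest at the berth has no collision-free way to increase its gap.

Two lemmas are used throughout.

**Lemma 1 (Barrier).** Let Assumptions 1 and 2 hold, let $0<\zeta_0<1-\epsilon$, and define
$$W=\zeta_0(1-\zeta_0)y+\bigl[\lambda_2(u_a-\mu\zeta_0u)+\ell_0\zeta_0\bigr]\sigma+\lambda_2\kappa\bigl[(1-\zeta_0)y+(\ell_0+\lambda_1u)\sigma\bigr].\tag{12}$$
Suppose that a collision-free solution starts at rest at a clear pose and has $W\ge0$ almost everywhere. Then
$$y_a(t)\ge y_a(0)\exp\left(-\frac1{\zeta_0}\int_0^t\Bigl[\frac{|u_a|}{\ell}+\Bigl(3+\frac{\lambda_1|u|}{\ell}\Bigr)|\kappa|\Bigr]ds\right)>0,\tag{13}$$
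and the solution is not a berthing maneuver.

*Proof of Lemma 1.* Let $B=y_a-\zeta_0y$. By (8),
$$\lambda_2\dot B=-(\zeta_0+\lambda_2\kappa)B+W.$$
Initially $y_a=y+\ell_0\sigma\ge(1-\epsilon)y$ and $y>0$, so $B(0)>0$. Hence $B>0$ at all times, which means $0\le y<y_a/\zeta_0$.

By (4) and (8a), $|\lambda_2v\cos\psi|\le(3+\lambda_1|u|/\ell)\,y_a/\zeta_0$. Inserting this and $|\sigma|\le y_a/(\zeta_0\ell)$ in (8b) gives (13).

Along a berthing maneuver $\nu$ is bounded, so $|u_a|+|\kappa|\le C(|\nu|+|\tau_u|)$. The integral in (13) would then be bounded by (5), which contradicts $y_a\to0$. ∎

**Lemma 2 (Slow transit).** Let Assumptions 1 and 2 hold. Given two clear poses and $\varepsilon>0$, there is a clear solution on a finite interval with $|\nu|+|\tau_u|+|\tau_r|\le\varepsilon$ that starts at rest at the first pose. It ends with $u=r=0$, with the heading of the second pose, and within $\varepsilon$ of its position.

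The proof is in Appendix B.

## 4 Roadmap of results

Section 5 states the threshold and proves its necessity by placing the barrier of Lemma 1 at the bottleneck of (10). Section 6 constructs a feedback that passes the bottleneck at every larger speed limit. Section 7 treats the general model. Assumptions 1 and 2 hold throughout.

| Result | Further conditions | Conclusion |
|---|---|---|
| Thm. 1 | Assumption 3, (16) | Berthing is possible if and only if $U>U_c$ |
| Cor. 1 | Also $d_{23}=0$, $m_{22}\le4m_{11}$ | Exact threshold under a thrust limit alone |
| Thm. 2 | Assumption 3, $U>U_c$ | Static feedback from an open corridor |
| Thm. 3(i) | None | Berthing with inputs bounded uniformly in the initial pose |
| Thm. 3(ii), (iii), Cor. 2 | $\epsilon<1$ | No gentle berthing; arrival is a sideways drift |

## 5 Critical speed of the twin-screw vessel

Under Assumption 3, define
$$\beta=\sqrt{1-\mu(1-\epsilon)},\qquad \zeta_c=\frac{1-\epsilon}{1+\beta},\qquad U_c=\frac{\ell\,\zeta_c^2}{\lambda_2}.\tag{14}$$
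These constants satisfy
$$1-\mu\zeta_c=\beta,\qquad 1-\epsilon=(1+\beta)\zeta_c.\tag{15}$$
For $d_{23}=0$ we have $\beta=\sqrt{m_{11}/m_{22}}$ and $U_c=d_{22}\ell/(\sqrt{m_{11}}+\sqrt{m_{22}})^2$.

**Theorem 1 (Berthing is possible exactly above the critical speed).** Let Assumptions 1–3 hold, and suppose that
$$R'(u)\le\beta d_{22}\qquad\text{for }|u|\le U_c.\tag{16}$$
Let $U,\bar\tau>0$, and let the vessel start at rest at any clear pose. A berthing maneuver with
$$|u|\le U,\qquad |T|\le R(U),\qquad |\tau_r|\le\bar\tau\tag{17}$$
exists if and only if $U>U_c$.

If $U\le U_c$, none exists even without the bound on $\tau_r$. If $U>U_c$, the maneuver can be chosen clear, with state and inputs converging exponentially.

*Proof of Theorem 1.* *Necessity.* By (6) and (7),
$$u_a=u+\frac{T-R(u)}{d_{22}}.\tag{18}$$
Suppose that $|u|\le U_c$ and $|T|\le R(U_c)$. By (16), the odd function $\beta u-R(u)/d_{22}$ is nondecreasing on $[-U_c,U_c]$. With (15), this gives
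$$|u_a-\mu\zeta_cu|=\Bigl|\beta u-\frac{R(u)}{d_{22}}+\frac{T}{d_{22}}\Bigr|\le\beta U_c.$$
Take $\zeta_0=\zeta_c\in(0,1-\epsilon)$ in (12). By (4), (14) and (15), the first two terms of $W$ sum to at least
$$\bigl[\zeta_c(1-\zeta_c)-\beta\zeta_c^2-\epsilon\zeta_c\bigr]y=0.$$
The last bracket in (12) is at least
$$\bigl[1-\zeta_c-\epsilon-(1-\mu)\zeta_c^2\bigr]y=\zeta_c(1-\zeta_c)\,y\ge0.$$
Since $\kappa\ge0$, we have $W\ge0$, and Lemma 1 excludes berthing.

*Sufficiency.* Let $U>U_c$. The corridor $\mathcal C$ of Theorem 2 below is open and contains a rest state at a clear pose. By Lemma 2, the vessel can enter $\mathcal C$ while respecting (17). From there, apply the feedback of Theorem 2. ∎

**Remark 2 (Critical damping).** Hold $u=u_a=U$ and $\sigma=-y/\ell$, so that the forward end of the flat side skims the quay, and set $\kappa=0$. Then (8) reduces to
$$\lambda_2\ddot y+\Bigl(1-\epsilon+\frac{\mu\lambda_2U}{\ell}\Bigr)\dot y+\frac U\ell\,y=0.$$
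The speed $U_c$ is the lowest at which this oscillator is critically damped. The theorem shows that turning, reversing and pulsing the thrust cannot lower the threshold of this steady maneuver.

**Remark 3 (Cost below the threshold).** Let $\kappa=0$ and $U\le U_c$ in Theorem 1. By (13), reducing the gap by a factor $K$ between two rest poses parallel to the quay requires $a$ to travel a distance of at least $\zeta_c\ell\ln K$.

**Corollary 1 (Critical thrust).** Let Assumptions 1–3 and (16) hold, with $d_{23}=0$ and $m_{22}\le4m_{11}$. From rest at any clear pose, a berthing maneuver with $|T|\le\bar T$ exists if and only if $\bar T>R(U_c)$.

*Proof of Corollary 1.* If $\bar T>R(U_c)$, apply Theorem 1 with some $U>U_c$ such that $R(U)\le\bar T$.

Conversely, let $|T|\le R(U_c)$ and $E=m_{11}^2u^2+m_{22}^2v^2$. By (6),
$$\tfrac12\dot E\le m_{11}u\bigl(T-R(u)\bigr)-m_{22}d_{22}v^2.$$
This is nonpositive for $|u|\ge U_c$. For $|u|\le U_c$, the conditions (16) and $m_{22}\le4m_{11}$ give $R'\le2m_{11}d_{22}/m_{22}$. Therefore
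$$u\bigl(T-R(u)\bigr)\le\frac{2m_{11}d_{22}}{m_{22}}|u|(U_c-|u|)\le\frac{m_{11}d_{22}}{m_{22}}(U_c^2-u^2),$$
and $\tfrac12\dot E\le(m_{11}^2U_c^2-E)/\lambda_2$. Since $E(0)=0$, it follows that $E\le m_{11}^2U_c^2$. Hence $|u|\le U_c$, and Theorem 1 applies. ∎

Cybership I has $m_{11}=19$, $m_{22}=35.2$, $R(u)=4u$ and $d_{22}=10$ in SI units (Pettersen et al., 2004). Condition (16) reads $4\le7.35$, and $m_{22}\le4m_{11}$. For these coefficients and $\ell$ in meters, the critical speed is about $0.094\,\ell$ m/s and the critical thrust about $0.38\,\ell$ N.

## 6 Static feedback above the critical speed

Let $\rho=\ell_0-x_a$ be the distance that $a$ still has to travel along the quay. The feedback is
$$T=\min\bigl\{R(U_1),\ R(u)+d_{22}(k\rho-u)\bigr\},\tag{19a}$$
together with (11) and
$$\varpi=\omega^2\bigl(S(\eta)-\phi\bigr)-2\omega\dot\phi,\qquad \eta=\frac{\zeta}{Z},\qquad Z=\delta\min\{g_0,k\rho\},\tag{19b}$$
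$$S(\eta)=\begin{cases}-\phi_b\min\{\eta,1\},&\eta\ge0,\\ \phi_s\min\{-\eta,1\},&\eta\le0.\end{cases}\tag{19c}$$
It is static, time-invariant and locally Lipschitz on $\{y>0,\ \rho>0,\ |\psi|<\pi/2\}$.

With $\chi=\phi+\dot\phi/\omega$, the *approach corridor* is
$$\mathcal C=\Bigl\{\rho>L,\ \ 0<y<y_0,\ \ |\psi|<\tfrac\pi2,\ \ -u_0<u<U_1+u_0,\ \ 0<\zeta<2,\ \ \phi,\chi\in(-\phi_b,\phi_s)\Bigr\}.\tag{20}$$
It is open in $\mathbb R^6$ and contains every rest state with $x<-L$, $0<y<y_0$ and $\psi=0$.

**Theorem 2 (Berthing by static feedback).** Let Assumptions 1–3 hold, and let $U>U_c$ and $\bar\tau>0$. The positive constants in (19), (20) can be chosen so that, from every state in $\mathcal C$, the closed-loop solution exists and is unique for all $t\ge0$, is clear, and satisfies (17). Its state and inputs converge exponentially to zero. If $u(0)\ge0$, then $u(t)>0$ for all $t>0$.

The vessel first runs ahead at a speed near $U_1>U_c$ with its bow turned toward the quay, which carries $\zeta$ through the bottleneck. It then slows down while the heading keeps $\zeta$ inside the shrinking funnel $|\zeta|<2Z$.

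*Proof of Theorem 2.* *Choice of constants.* By (15), the number
$$\theta=1-\epsilon-\mu\lambda_2U/\ell$$
equals $2\beta\zeta_c>0$ at $U=U_c$. Decreasing $U$ toward $U_c$ if necessary, we may assume $0<\theta\le1$. Let
$$Q(\zeta)=\zeta(1-\zeta)-\phi_b\bigl[\lambda_2U_1(1-\mu\zeta)+\ell_0\zeta\bigr].$$
This is the right side of (10) for $u=u_a=U_1$, $\phi=-\phi_b$ and $\kappa=0$. For $\phi_b=1/\ell$ and $s=\lambda_2(U_1-U_c)/\ell$, (15) gives
$$Q(\zeta)=-(\zeta-\zeta_c)^2-s(1-\mu\zeta)\le-\beta s+\tfrac14\mu^2s^2.$$
We can therefore fix $U_1\in(U_c,U)$, $\phi_b\in(0,1/\ell)$ and $q>0$ such that $Q\le-2q$ on $\mathbb R$. Fix also $\phi_s\in(0,1/\ell_s)$ with $\phi_s\le\phi_b$.

The function $\Gamma(u)=u+(R(U_1)-R(u))/d_{22}$ is positive on $[0,U_1]$. Choose $u_0,g_0>0$ and $g_1\ge U$ such that
$$U_1+u_0\le U,\qquad R(u_0)\le\tfrac12R(U_1),\qquad g_0\le\Gamma\le g_1\ \text{ on }I=[-u_0,U_1+u_0].$$
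Put $h=R(U_1)/(2d_{22})$. Choose $k$, $\delta$ and then $\omega$ so that
$$k\le\min\Bigl\{\frac{\theta}{4\lambda_2},\frac{h}{2\lambda_1g_1}\Bigr\},\qquad \delta<\min\Bigl\{\frac{\theta}{4g_0},\frac{\lambda_2\phi_s}{14}\Bigr\},\tag{21}$$
$$4\phi_b\Bigl(1+\frac\omega\Lambda\Bigr)e^{-\omega/\Lambda}\le\phi_s,\qquad\text{where }\Lambda=\frac{g_1\phi_b}{g_0\delta}+\frac7{\lambda_2}.\tag{22}$$
Finally, fix $\bar\zeta\ge2$ so large that the first two terms on the right of (10) sum to at most $-1$ when $\zeta=\bar\zeta$, $u\in I$, $|u_a|\le g_1$ and $|\phi|\le\phi_b$.

*Closed loop.* By (7), (18) and (19),
$$u_a=\min\{\Gamma(u),k\rho\},\qquad \lambda_1\dot u=u_a-u+\lambda_2vr,\qquad \dot\rho=-u_a\cos\psi-\lambda_2\kappa v\sigma,\tag{23}$$
$$\dot\phi=\omega(\chi-\phi),\qquad \dot\chi=\omega\bigl(S(\eta)-\chi\bigr).\tag{24}$$
By (24), $\phi$ and $\chi$ remain in $[-\phi_b,\phi_s]$. If $S(\eta)$ has a constant value $S_0$ on $[t-s,t]$, solving (24) gives
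$$|\phi(t)-S_0|\le2\phi_b(1+\omega s)e^{-\omega s}.\tag{25}$$

*A priori bounds.* For $y_1\le\ell/2$, let $\mathcal B$ be the set of states with
$$\rho>0,\quad 0<y\le y_1,\quad |\psi|<\tfrac\pi2,\quad u\in I,\quad u-k\rho\le h,\quad -1\le\zeta\le\bar\zeta,\quad \phi,\chi\in[-\phi_b,\phi_s].$$
In the rest of the proof, the constants in $O(\cdot)$ depend only on the model and the choices above. The number $y_1$ is taken small relative to them.

On $\mathcal B$ we have $|\sigma|\le1/2$, so $|\psi|\le\pi/6$. We also have $|u|\le U$ and $0<u_a\le g_1$. The second entry in (19a) is at least $-R(u_0)-d_{22}h\ge-R(U_1)$, so $|T|\le R(U_1)$.

By (9), $w$ and $\dot y/y$ are bounded. Since $r\cos\psi=y\dot\phi+\phi\dot y$, the quantities $\psi$, $v$ and $r$ are $O(y)$. Assumption 3 then shows that $\kappa$, $f_r$ and $\ddot y$ are $O(y)$, and (11) gives $\tau_r=O(y)$. Thus (17) holds on $\mathcal B$. By (3),
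$$H(\psi)\le y\max\{\ell\phi_b,\ell_s\phi_s\}+o(y)<y,$$
so every state in $\mathcal B$ is clear.

By (23), $\dot u$ points strictly into $I$ at both endpoints, because $vr=O(y^2)$. Where $u-k\rho=h$,
$$\lambda_1\frac{d}{dt}(u-k\rho)\le-h+\lambda_1kg_1+O(y^2)<0.$$
Where $\zeta=\bar\zeta$, we have $\lambda_2\dot\zeta\le-1+O(y)<0$. The gap cannot vanish in finite time, since $\dot y/y$ is bounded. A solution can therefore leave $\mathcal B$, or cease to exist, only by reaching $y=y_1$, $\zeta=-1$ or $\rho=0$. The next two steps exclude these events.

*Passage through the bottleneck.* Suppose that on $[0,t]$ the solution lies in $\mathcal B$, with $k\rho\ge g_1$ and $\zeta\ge\delta g_0$. Then $T=R(U_1)$, $u_a=\Gamma(u)$ and $S(\eta)=-\phi_b$. By (6),
$$|u(t)-U_1|\le Ue^{-ct}+O(y_1^2),\qquad c=\min_IR'/m_{11}>0.$$
By (25), $\phi$ approaches $-\phi_b$ uniformly, and $\Gamma(U_1)=U_1$. Hence there is $t_0$, independent of the initial state and of small $y_1$, such that
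$$\lambda_2\dot\zeta\le Q(\zeta)+q\le-q\qquad\text{for }t\ge t_0.$$

Let $C$ bound $|\dot y/y|$ on $\mathcal B$, and set
$$t_1=t_0+\lambda_2\bar\zeta/q,\qquad L=g_1/k+2g_1t_1,\qquad y_0=y_1e^{-Ct_1}.$$
Then $\mathcal C\subset\mathcal B$. Since $|\dot\rho|\le2g_1$ on $\mathcal B$, a solution from $\mathcal C$ keeps $k\rho>g_1$ and $y<y_1$ while it is in $\mathcal B$ and $t\le t_1$. There is consequently a first time $t_*\in[0,t_1]$ at which $\zeta\le\delta g_0$. At that time
$$0<\eta\le1,\qquad Z=\delta g_0,\qquad y<y_1.$$

*Invariance of the funnel.* For $t\ge t_*$, consider the solution as long as
$$|\eta|\le2,\qquad y/Z\le y_1/(\delta g_0).\tag{26}$$
Then $|\zeta|\le\theta/2$ by (21), which excludes $\zeta=-1$. Since $|(\lambda_2\mu u-\ell_0)\phi|\le1-\theta$, (9) gives
$$-2\le\lambda_2\dot y/y\le-\theta/2,\tag{27}$$
which excludes $y=y_1$.

By (23), $1/\delta\le u_a/Z\le g_1/(g_0\delta)$. With (26), this yields
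$$y\le y_1u_a/g_0.\tag{28}$$
The term $\kappa v\sigma=O(y^3)$ in (23) is thus small relative to $u_a$, and
$$-2k\rho\le-2u_a\le\dot\rho\le-\tfrac12u_a\le-\tfrac12\min\{g_0,k\rho\}.\tag{29}$$
This excludes $\rho=0$. It also gives $-\theta/(2\lambda_2)\le\dot Z/Z\le0$ almost everywhere, by (21). In view of (27), $y/Z$ is nonincreasing, so the second inequality in (26) remains strict.

Next,
$$\dot\eta=\frac{u_a}{Z}\phi-\eta\Bigl(\frac{\dot y}{y}+\frac{\dot Z}{Z}\Bigr)-\frac{\lambda_2\kappa w}{Z}.$$
The middle term is at most $6/\lambda_2$ in magnitude, and the last is $O(y/Z)=O(y_1)$. Hence
$$\Bigl|\dot\eta-\frac{u_a}{Z}\phi\Bigr|\le\frac7{\lambda_2},\qquad |\dot\eta|\le\Lambda.\tag{30}$$

Suppose that $|\eta|$ first reaches $2$ at time $t$, with $\eta(t)=2$. By (30), $\eta\ge1$ during a preceding interval of length at least $1/\Lambda$, on which $S(\eta)=-\phi_b$. By (22) and (25), $\phi(t)\le-\phi_s/2$. Since $\phi_s/(2\delta)>7/\lambda_2$, (30) makes $\eta$ strictly decreasing just before $t$. This is a contradiction.

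If $\eta(t)=-2$, the same argument gives $\phi(t)\ge\phi_s/2$, so $\eta$ is strictly increasing just before $t$, again a contradiction. Thus (26) holds and the solution remains in $\mathcal B$ for all $t\ge t_*$.

*Convergence.* By (27) and (29), $y$ and $\rho$ converge exponentially to zero. So do $\psi$, $v$, $r$ and $\tau_r$, which are $O(y)$, and $u_a\le k\rho$. Exponential convergence of $u$ follows from (23), that of $T$ from (18), and that of $x$ from (7).

Inequality (28) also holds on $[0,t_*]$, where $u_a\ge g_0$. Hence $u_a+\lambda_2vr>0$ at all times. By (23), $u(0)\ge0$ implies $u(t)>0$ for $t>0$. ∎

## 7 Berthing of the general hull

Assumption 3 is now dropped. The threshold is no longer computed, but the main phenomena persist.

**Theorem 3 (Feasibility, minimum effort and direction of arrival).** Let Assumptions 1 and 2 hold.

(i) There is $c_1<\infty$ such that, from rest at every clear pose, there is a clear berthing maneuver with $|\nu|+|\tau_u|+|\tau_r|\le c_1$.

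If moreover $|X_0/Y_0|<\ell$, the following hold.

(ii) There is $c_0>0$ such that every berthing maneuver from rest at a clear pose has $\operatorname{ess\,sup}(|\nu|+|\tau_u|)>c_0$.

(iii) Every such maneuver satisfies
$$\zeta\to0,\qquad \frac{v}{\dot y}\to1,\qquad \limsup_{t\to\infty}\Bigl|\frac{\dot y}{y}-Y_0\Bigr|\le\frac{|X_0|}{\ell}.$$

By (iii), the gap is asymptotically closed by sway alone. For $X_0=0$ its decay rate is exactly $|Y_0|$, whatever the controller.

*Proof of Theorem 3.* *Part (i): a thrust pulse.* Fix smooth functions $P_1,P_2,P_3$ with compact support in $(0,1)$ such that
$$0\le P_1\le\frac1{2\ell},\qquad P_1P_2'\ge0,\qquad \lambda_1\int_0^1P_1P_2'=2,\qquad \int_0^1P_3=1.$$
It suffices to support $P_1$ where $P_2$ increases and to scale $P_2$. Let $\Delta>0$ be small. By Lemma 2, we may restart time at a state with
$$\psi=u=r=0,\qquad 0<y\le\Delta^2,\qquad |x|\le\Delta,\qquad |\zeta-1|\le\Delta.$$
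For $\alpha\in[0,1]$, use $\tau_u$ and (11) to impose
$$u(t)=P_2(t/\Delta),\qquad \phi(t)=-\alpha P_1(t/\Delta),\qquad 0\le t\le\Delta.$$

The following estimates are uniform in $\alpha$ and in the starting state. While $|\zeta|\le2$, (9) gives $\dot y/y=O(1)$. Hence $y$, $\psi$ and $v$ are $O(\Delta^2)$, $r=O(\Delta)$, and $\kappa=O(1)$. By (7) and (10),
$$\dot\zeta=\lambda_1\dot u\,\phi+O(1).$$
The integral of the first term decreases monotonically from $0$ to $-2\alpha$. For small $\Delta$, therefore, $|\zeta|<2$ on $[0,\Delta]$, and
$$\zeta(\Delta)=1-2\alpha+O(\Delta),\qquad x(\Delta)=O(\Delta).$$
The motion is clear, because $H(\psi)\le y/2+o(y)$ by (3).

*Part (i): the final drift.* For $t\ge\Delta$, hold $\psi=r=0$ and set $u(t)=-x(\Delta)P_3(t-\Delta)$. Then $x=u=0$ for $t\ge\Delta+1$. Moreover $\dot y=v$ and $\dot v=(Y_0-\kappa)v$, with $|\kappa|\le|Y_0|/2$ for small $\Delta$. Disregarding the quay for the moment, we obtain a limit
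$$y_\infty(\alpha)=y(\Delta)+\Theta\lambda_2v(\Delta)=y(\Delta)\bigl[1-2\alpha\Theta+O(\Delta)\bigr],\qquad \Theta\in\bigl[\tfrac23,2\bigr].$$
It is positive at $\alpha=0$ and negative at $\alpha=1$. It is continuous in $\alpha$, by continuous dependence and the uniform exponential decay of $v$.

Choose $\alpha$ with $y_\infty(\alpha)=0$. Since $v$ has constant sign for $t\ge\Delta$, the gap decreases to zero through positive values. The convergence is exponential, so (5) holds. All bounds depend only on $\Delta$, which does not depend on the original pose.

*Part (ii).* Take $\zeta_0=(1-\epsilon)/2$ in (12). By (4),
$$\zeta_0(1-\zeta_0)y+\ell_0\zeta_0\sigma\ge\zeta_0^2y.$$
If $|\nu|+|\tau_u|\le c_0\le1$, then $u$, $u_a$ and $\kappa$ are $O(c_0)$. Thus $W\ge(\zeta_0^2-Cc_0)y$, with $C$ depending only on the model. For small $c_0$, Lemma 1 excludes berthing.

*Part (iii).* By Proposition 2, $y>0$ at all times. Let
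$$M(t)=\sup_{s\ge t}y(s),\qquad M_a(t)=\sup_{s\ge t}|y_a(s)|,\qquad j=|\nu|+|\tau_u|.$$
By (4) and (8), $|\dot y_a|\le Cj\,(y+|y_a|)$. Since $y_a\to0$,
$$M_a(t)\le C\bigl(M(t)+M_a(t)\bigr)\int_t^\infty j\,ds.$$
By (5), $M_a(t)=o(M(t))$.

Since $u\to0$, (8c) gives $\lambda_2\dot y\le y_a-\tfrac12(1-\epsilon)y$ at large times. The supremum $M(t)$ is attained at some $s\ge t$. For large $t$,
$$\lambda_2\dot y(s)\le M_a(t)-\tfrac12(1-\epsilon)M(t)<0,$$
which forces $s=t$. Hence $M(t)=y(t)$ and $\zeta\to0$.

Now (9) gives $|\lambda_2\dot y/y+1|\le\epsilon+o(1)$, which is the stated bound on the rate. In particular, $|\dot y|/y$ is eventually bounded away from zero. Therefore $v\cos\psi/\dot y=1-u\sigma/\dot y\to1$. ∎

**Corollary 2 (An obstruction for every class of feedback).** Let Assumptions 1 and 2 hold, with $|X_0/Y_0|<\ell$, and write $z=(x,y,\psi,\nu)$. No control law produces, from all clear rest states near the berth, collision-free solutions with
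$$|z(t)|+|\tau_u(t)|\le\gamma(|z(0)|)\,e^{-ct},$$
where $\gamma$ is of class $\mathcal K$ and $c>0$.

*Proof of Corollary 2.* Such solutions are berthing maneuvers. They contradict Theorem 3(ii) as soon as $\gamma(|z(0)|)\le c_0$. ∎

## 8 Scope and prior results

**Remark 4 (Prior obstructions).** The conditions of Brockett (1983), and their extensions to safety by Kvalheim and Koditschek (2022), concern continuous time-invariant feedback. In open water, time-varying feedback restores exponential stabilization of the vessel (Pettersen and Egeland, 1996; Ma, 2009). Theorem 1 and Corollary 2 restrict the trajectories themselves. They therefore apply equally to predictive and learned controllers and to planners based on flatness (Klotz and Vassiliou, 2026).

**Remark 5 (Origin of the tools).** The point $a$, and its equation of motion for $\kappa=0$, are due to Pettersen and Krstić (2026). The thrust law (19a) is a saturated, along-quay version of their surge law. Division by a vanishing distance follows Astolfi (1996) and the range normalization of Krstić and Pettersen (2026), who dock to a moving vessel. The ratio $\zeta$ is the classical Riccati variable of oscillation theory, and the proof of Theorem 3(iii) follows the pattern of Levinson's (1948) asymptotic integration. Lemma 2 is a slow-motion version of a standard argument in nonholonomic planning (Laumond et al., 1994).

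**Remark 6 (What is not covered).**

- The exact threshold is not determined outside Assumption 3, in particular for rudder-steered hulls with $Y_1\ne0$. If (16) fails, $U>U_c$ remains sufficient, but its necessity is not proved.
- The negative results use a quay that extends along the whole path. A vessel that starts beyond the end of a pier is less constrained.
- Wind, current, mooring lines, contact forces and the effect of the quay on the hydrodynamic coefficients are not modeled.
- The feedback is proved to work from $\mathcal C$, and the transit to $\mathcal C$ is planned in advance. The feedback uses the full state and exact parameters, and no robustness to noise is claimed. The corridor constants are not optimized.

## 9 Conclusions

Sideslip allows a vessel to reach a berth that a unicycle with the same hull cannot reach along any path of finite length. When $|X_0/Y_0|<\ell$, the required drift cannot be built up with arbitrarily small velocities and thrust, however close the vessel starts. For twin-screw vessels satisfying Assumption 3 and (16), the exact requirement is $U>U_c$, with $U_c$ given by (14). Under every such limit, a static feedback completes the berthing from an open corridor. The exact threshold for rudder-steered hulls remains open.

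## Appendix A. Proof of Proposition 1

We have $\dot{\hat x}=r\hat y$ and $\dot{\hat y}=-r\hat x$. Differentiating (7) gives
$$\dot a=(u+\lambda_1\dot u-\lambda_2vr)\,\hat x+\bigl(v+(\ell_0+\lambda_1u)r+\lambda_2\dot v\bigr)\hat y.$$
By (1b) and (2),
$$\lambda_2\dot v=-(\ell_0+\lambda_1u)r-v-\lambda_2\kappa v.$$
This proves the formula for $\dot a$, whose second component is (8b). The second component of the definition of $a$ is (8a). Substituting (8a) in $\dot y=u\sigma+v\cos\psi$ and using $\lambda_2-\lambda_1=\lambda_2\mu$ gives (8c). ∎

## Appendix B. Proof of Lemma 2

The clear poses form the strict epigraph of a continuous function, which is open and connected. Describe them by $\psi$ and the point $\bar a=(x,y)+\ell_0\hat x$.

The unicycle $\dot{\bar a}=\bar u\hat x$, $\dot\psi=\bar r$ is bracket generating. By the Chow–Rashevskii theorem, any two points of a connected open set are joined within that set by finitely many forward or backward arcs of its two vector fields. Apply this to the two given poses. Parametrize the arcs so that $\bar u$ and $\bar r$ are smooth on $[0,1]$ and vanish at both ends.

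For small $s>0$, choose the inputs of (1) so that
$$u(t)=s\bar u(st),\qquad r(t)=s\bar r(st),\qquad 0\le t\le1/s.$$
The heading then equals that of the unicycle at time $st$. While $|\kappa|\le|Y_0|/2$, (1b) gives $v=O(s)$, which in turn preserves this bound on $\kappa$. Hence $\nu$, $\tau_u$ and $\tau_r$ are $O(s)$.

By Proposition 1, $\dot a=u\hat x+O(s^2)$, so $a(t)=\bar a(st)+O(s)$. By (7), the pose of the hull is within $O(s)$ of the planned pose. The planned path is a compact subset of the clear poses, so all claims hold for small $s$. ∎
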